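# Online Distributed Zeroth-Order Optimization on an Arbitrary Convex Body: Near-Minimax Dynamic Regret for Smooth Strongly Convex Costs, and Shape-Dependent Exponents for Strongly Pseudoconvex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of agents makes decisions in a convex body $\Lambda\subset\mathbb R^d$ for $T$ rounds. In each round, every agent chooses one feasible point, pays the global cost there, and observes one noisy value of its local cost. The benchmark moves along a path of length at most a known $\Gamma\le T$. For smooth strongly convex global costs, arbitrary benchmarks and an adaptive environment, we determine the minimax dynamic regret on every convex body, within a factor $O(\ln^3T)$. It is governed by the least cost of comparing two nearby points through feasible queries. For semialgebraic bodies it follows that the regret is $\tilde\Theta(\sqrt T+T^{1-a}\Gamma^a)$, and that the exponents $a$ which occur are exactly the rational numbers in $[3/8,2/5]$. The upper bound also holds for smooth strongly pseudoconvex costs measured against their minimizers. In both settings, $a=2/5$ for polytopes and Euclidean balls, $a=(4-p)/(11-3p)$ for $\ell_p$ balls with $1<p<2$ and $d\ge2$, and $a=3/8$ for a circular cone with $d\ge3$. Constants depend on the body, the network and the convexity modulus. The lower bounds require that modulus to be below a constant depending on the body.

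**Keywords** multi-agent systems; strongly pseudoconvex function; single-point feedback; dynamic regret; convex geometry

## 1 Introduction

In online distributed optimization, agents that talk only to their neighbors must follow the minimizer of a changing sum of private costs. Performance is measured by dynamic regret. The difficulty of an instance is measured by the length $\Gamma$ of the path traced by the benchmark. Lu, Jing and Wang [2] showed that the sum need not be convex: when gradients are available, strong pseudoconvexity suffices.

Often only one cost value is available per round [3]. Against a fixed benchmark and convex costs, the optimal regret is then of order $\sqrt T$ on every convex body, up to logarithms [4, 5]. Moving benchmarks are less well understood. Improving on Zhao et al. [6], Liu et al. [7] obtained $\tilde O(\sqrt T+T^{2/3}\Gamma^{1/3})$ for convex costs and known $\Gamma$. They obtain the same exponents for smooth strongly convex costs, where their lower bound has order $T^{3/5}\Gamma^{2/5}$. The distributed method of [8] allows nonconvex costs, but needs the costs themselves to vary slowly.

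For strongly pseudoconvex costs, Yan, Ma and Lu [1] gave a distributed single-point method with regret $\tilde O(T^{5/6}\sqrt{1+\Gamma})$. Their method evaluates the cost at a perturbed state. That point can lie outside the set $\Lambda$ on which the costs are defined, and its cost is not counted in the regret. This matters when the minimizer lies on the boundary, as it does in their simulation. Other analyses avoid the difficulty by assuming that the constraint is inactive at the optimum; see [9] and the strongly convex bounds in [7].

This paper asks what the optimal regret is when every query must be feasible and must be paid for. The answer depends on the shape of $\Lambda$. For smooth costs and known $\Gamma$, we prove the following. The lower bounds assume a sufficiently small convexity modulus.

1. A function $\omega$, defined from $\Lambda$ alone, determines the minimax regret up to logarithms on every convex body, for strongly convex costs, arbitrary benchmarks and adaptive environments. The upper bound also covers the strongly pseudoconvex problem of [1] (Theorem 1).
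2. For both problems we find the exact exponents of polytopes, smooth bodies, all $\ell_p$ balls and a circular cone. The worst case over bodies is $\tilde\Theta(\sqrt T+T^{5/8}\Gamma^{3/8})$ (Theorem 2).
3. In the strongly convex setting of item 1, every semialgebraic body has an exponent, and the possible exponents form the set $\mathbb Q\cap[3/8,2/5]$ (Theorem 3).

Describing a minimax value by a two-point modulus follows Donoho and Liu [10]. Choosing a sampling law and an estimator jointly is the idea of exploration by optimization [11]. The main step here is to show that comparisons designed for single pairs can be combined across all locations and scales, at a price proportional to the distance the benchmark moves.

Section 2 gives the model, the modulus and the algorithm. Section 3 contains the theorems and their proofs. Section 4 works through an example, and Section 5 concludes.

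**Notations:** $\|\cdot\|$ is the Euclidean norm and $M^+$ is the pseudoinverse of $M$. The number $[y]_A$ is $y$ clipped to $[-A,A]$. Positive constants $c,C$ may change from line to line. They depend only on $\Lambda$ and on the parameters $n,G,\mu$ below. The symbols $\tilde O,\tilde\Theta$ also hide powers of $\ln T$.

## 2 Problem Formulation

### 2.1 Basic Graph Theory

The agents form the set $\mathcal V=\{1,\dots,n\}$. In round $t$, agent $j$ can send a message to agent $i$ if $(j,i)\in\mathcal E(t)$.

**Assumption 1** There is an integer $G\ge1$ such that the digraph $\big(\mathcal V,\bigcup_{t=kG+1}^{(k+1)G}\mathcal E(t)\big)$ is strongly connected for every $k\ge0$.

**Lemma 1** *Let $\tau=nG$. If agents relay what they receive, a value created in round $t$ is known to all agents before round $t+\tau$.*

**Proof** Each complete window of $G$ rounds informs a new agent, unless all are informed. Rounds $t+1,\dots,t+nG-1$ contain $n-1$ complete windows. ∎

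### 2.2 Online Distributed Optimization with Feasible Queries

**Assumption 2** $\Lambda\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $\kappa$.

Let $\mathcal S$ be the set of $C^1$ functions $\phi$ on $\Lambda$ satisfying
$$|\phi|\le1,\qquad \|\nabla\phi\|\le1,\qquad \|\nabla\phi(x)-\nabla\phi(y)\|\le\|x-y\|.$$
This set is convex, symmetric, and compact in the uniform norm.

In round $t$, the environment selects local costs $g_i^t$ and a benchmark $u_t\in\Lambda$. Without seeing them, agent $i$ selects $x_i(t)\in\Lambda$ and observes a number $Y_i(t)$. The environment is *adaptive*: it may use earlier actions and observations. It is *oblivious* if the costs and benchmarks are fixed in advance.

**Assumption 3** The global cost $g^t=\sum_i g_i^t$ belongs to $\mathcal S$. Given all preceding choices and observations, $Y_i(t)$ has mean $g_i^t(x_i(t))$, and $\sum_i|Y_i(t)|\le1$. Moreover, $\sum_{t<T}\|u_{t+1}-u_t\|\le\Gamma$.

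Other finite bounds reduce to these by rescaling the costs. Fix $\mu\in(0,1]$. We study two cases.

**(P)** The point $u_t$ minimizes $g^t$ on $\Lambda$, and $g^t$ is strongly pseudoconvex in the sense that
$$\langle\nabla g^t(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\nabla g^t(y),y-x\rangle\ge\mu\|y-x\|^2 .$$

**(C)** The cost $g^t$ is $\mu$-strongly convex, and $u_t$ is arbitrary.

Case (P) is the problem of [1], and case (C) uses the benchmark of [6, 7]. The regret of agent $i$ is
$$R_i(T)=\sum_{t=1}^T\big(g^t(x_i(t))-g^t(u_t)\big).$$
Let $\mathcal R_P(T,\Gamma)$ and $\mathcal R_C(T,\Gamma)$ be the minimax values of $\max_i\mathbb E R_i(T)$ in the two cases. Algorithms may use $\Lambda,\mu,n,G,T,\Gamma$. Throughout, $T\ge2$ and $0\le\Gamma\le T$.

We now define the modulus. For distinct $u,v\in\Lambda$, write $m=(u+v)/2$ and $\rho=\|u-v\|$. A *probe* is a finitely supported random pair $(X,h)\in\Lambda\times\mathbb R$. One queries $X$ and multiplies the answer by $h$, in order to estimate the cost difference between $u$ and $v$. For $\Pi\ge1$, the cost of the probe is
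$$\|\mathbb EX-m\|+\mathbb E\|X-m\|^2+\sup_{\phi\in\mathcal S}\big|\mathbb E[h\phi(X)]-\phi(u)+\phi(v)\big|+\frac{\mathbb Eh^2}{\Pi\rho}. \tag{1}$$
The four terms are its displacement, spread, bias and variance. The parameter $\Pi$ will be the regret allowed per unit of path length. Let $D_\Pi(u,v)$ be the infimum of (1) over probes, and set
$$\omega_0(\Pi)=\sup_{0<\|u-v\|\le\Pi^{-1/3}}D_\Pi(u,v),\qquad \omega(\Pi)=\Pi^{-2/3}+\omega_0(\Pi),$$
$$\Psi(T,\Gamma)=\sqrt T+\inf_{\Pi\ge1}\{T\omega(\Pi)+\Pi\Gamma\}. \tag{2}$$
The constant probe $(m,0)$ shows that $\omega_0\le1$.

### 2.3 Online Distributed Algorithm

We first describe a learner that plays $X$ and observes $Y\in[-1,1]$ with mean $g^t(X)$. Fix $\Pi\in[1,T]$ and put
$$\varepsilon=\omega(\Pi)+T^{-1/2},\qquad \Delta=\frac1{\Pi\varepsilon},\qquad H=\lceil\log_2T\rceil,\qquad \lambda=\frac{\mu}{250\sqrt d}.$$
Then $\Delta\le\Pi^{-1/3}$ and $\Delta^2\le\varepsilon$. If $\varepsilon>1/(1+\kappa)$, the learner plays a fixed point, and its regret is at most $2T\le CT\varepsilon$. Assume otherwise. For $0\le k\le H$, let
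$$\eta_k=2^k\varepsilon,\qquad \theta_k=\frac{\eta_k}{H+1},\qquad r_k=\frac{2^{-k}\Delta}{12}.$$
Let $\pi_0=1-\lambda$ and $\pi_k=\lambda/H$ for $k\ge1$.

Let $\mathcal N_k$ be a maximal $r_k/2$-separated subset of $\Lambda$. Since $\Delta\ge1/T$, we have $\ln|\mathcal N_k|\le C\ln T$. A *node of level $k$* is a sequence $w=(a_0,\dots,a_k)$ with $a_j\in\mathcal N_j$ and $\|a_j-a_{j-1}\|\le3r_j$ for $j\ge1$. Its parent $w^-$ is obtained by deleting the last entry. The root is the empty sequence, and the leaves are the nodes of level $H$.

The learner stores weights $q_w>0$ that sum to one over each family of siblings. They are initially uniform. Let $P_w$ be the product of the weights from the root to $w$, so that $P$ is a probability distribution on each level. A round has five steps.

**Step 1 (points).** Put $x_w=a_H$ at a leaf, and $x_v=\sum_{w^-=v}q_wx_w$ at every other node. Let $\bar x$ be the point at the root, and let $z_w=x_w-x_{w^-}$. All leaf points below $(a_0,\dots,a_k)$ lie within $3r_k$ of $a_k$. Hence
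$$\|z_w\|\le6r_{k-1}=2^{-k}\Delta\qquad\text{at level }k\ge1. \tag{3}$$

**Step 2 (probes).** Give each non-root node a probe $(X_w,h_w)$ and a number $b_w$.

- At level $0$, the probe equals $(\bar x+\lambda z_w,\,2/\lambda)$ or $(\bar x,\,-2/\lambda)$ with equal probabilities. Put $b_w=\lambda\|z_w\|^2$.
- At level $k\ge1$, take a probe for $(x_w,x_{w^-})$ of cost below $\varepsilon$, or take $(x_w,0)$ if $z_w=0$. Put $b_w=\varepsilon+2^{-k}\Delta(\|z_{w_0}\|+\Delta)$, where $w_0$ is the ancestor of $w$ at level $0$.

Such probes exist by (3). To make the choice measurable, take the first suitable one in a fixed countable dense family.

**Step 3 (query).** Draw a node $\hat w$, giving probability $\pi_kP_w$ to each node $w$ of level $k$. Draw $(X,h)$ from its probe, play $X$, and observe $Y$.

**Step 4 (estimation).** Divide the nodes into groups. Each level $k\ge1$ is one group. Level $0$ is divided according to whether $\|z_w\|^2$ lies in $[0,\varepsilon]$, $(\varepsilon,2\varepsilon]$, $(2\varepsilon,4\varepsilon]$, and so on.

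For a group $I$, let $M_I=\sum_{w\in I}P_wz_wz_w^{\mathsf T}$. Put $K(w,v)=z_w^{\mathsf T}M_I^+z_v$ if $w,v\in I$, and $K(w,v)=0$ for nodes in different groups. For $w$ of level $k$, define
$$\hat\delta_w=\frac{K(w,\hat w)\,hY}{\pi_k},\qquad 
\beta_w=\sum_vP_v\Big(|K(w,v)|\,b_v+\frac{\eta_k}{\pi_k}K(w,v)^2\,\mathbb Eh_v^2\Big),$$
$$\ell_w=[\hat\delta_w]_{1/\eta_k}-\min\{\beta_w,2/\eta_k\}+s_w. \tag{4}$$
Here $s_w=\frac\mu4\|z_w\|^2$ at level $0$, and $s_w=0$ elsewhere.

**Step 5 (update).** Put $V_w=0$ at the leaves. Working upwards, for a node $v$ with children $w$ at level $k$, set
$$V_v=-\frac1{\theta_k}\ln\sum_{w^-=v}q_we^{-\theta_k(\ell_w+V_w)},\qquad q'_w=q_we^{-\theta_k(\ell_w+V_w-V_v)}. \tag{5}$$
In each family of siblings, the next weights are $(1-1/T)q'$ plus $1/T$ times the uniform distribution.

**Network implementation.** Every agent runs the same $\tau$ copies of this learner. Copy $j$ acts in the rounds $t\equiv j\pmod\tau$. The agents use a common random seed, which agent 1 can distribute in $\tau$ initial rounds at a regret cost of at most $2\tau$. They all play the proposed point and relay their labeled observations. By Lemma 1, each agent knows $Y=\sum_iY_i(t)$ before that copy acts again.

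**Remark 1** Several ingredients are known. Multiscale weights on trees appear in algorithmic chaining [12] and in metrical task systems [13]. Uniform mixing is from [14], least-squares loss estimates are from [15], and optimistic corrections are from [16]. The use of strong convexity to pay for exploration follows [4].

## 3 Main Results

**Theorem 1** *Let Assumptions 1–3 hold.*

*(a) In both cases (P) and (C), for every $\Pi\in[1,T]$ and every agent $i$, the algorithm satisfies*
$$\mathbb ER_i(T)\le C\big(\sqrt T+T\omega(\Pi)+\Pi\Gamma\big)\ln^3T. \tag{6}$$
*Both $\mathcal R_P$ and $\mathcal R_C$ are at most $C\Psi\ln^3T$.*

*(b) There is $\mu_\Lambda>0$ such that, for $\mu\le\mu_\Lambda$,*
$$c\,\Psi(T,\Gamma)\le\mathcal R_C(T,\Gamma)\le C\,\Psi(T,\Gamma)\ln^3T .$$

We say that a minimax value $\mathcal R$ *has exponent $a$* if, for all $T\ge2$ and $0\le\Gamma\le T$,
$$c\big(\sqrt T+T^{1-a}\Gamma^a\big)\le\mathcal R(T,\Gamma)\le C\big(\sqrt T+T^{1-a}\Gamma^a\big)\ln^3T. \tag{7}$$

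For $1\le p\le2$, call $\Lambda$ *$p$-smooth* if $\Lambda=\{N\le0\}$ for a convex $N:\mathbb R^d\to\mathbb R$ that is negative somewhere and has subgradients $\nu(x)$ satisfying, for some constant $L$,
$$N(x+y)\le N(x)+\langle\nu(x),y\rangle+L\|y\|^p\qquad(x\in\Lambda,\ \|y\|\le1). \tag{8}$$
Every convex body is $1$-smooth: take its gauge about an interior point, minus one. For $1<p<\infty$, the $\ell_p$ ball is $\min\{p,2\}$-smooth: take $N=\sum_j|x_j|^p-1$.

**Theorem 2** *Let Assumptions 1–3 hold. On every convex body, $\mathcal R_P$ and $\mathcal R_C$ satisfy the upper bound in (7) with $a=3/8$. For $\mu\le\mu_\Lambda$, they satisfy the lower bound with $a=2/5$, and both have the following exponents.*

| Body $\Lambda$ | Exponent $a$ |
|---|---|
| any polytope or $2$-smooth body | $2/5$ |
| the unit $\ell_p$ ball, $1<p<2$, $d\ge2$ | $(4-p)/(11-3p)$ |
| the circular cone $\{x_1,x_2\ge0,\ x_1+x_2\le1,\ \sum_{j\ge3}x_j^2\le2x_1x_2\}$, $d\ge3$ | $3/8$ |

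*These lower bounds hold even for oblivious environments with $C^\infty$ strongly convex costs whose minimizers are the benchmarks.*

**Theorem 3** *Let Assumptions 1–3 hold, let $\Lambda$ be semialgebraic, and let $\mu\le\mu_\Lambda$. Then $\mathcal R_C$ has a rational exponent in $[3/8,2/5]$, which depends only on $\Lambda$. In each dimension $d\ge3$, every rational number in this interval is the exponent of some semialgebraic convex body.*

**Remark 2** The budget $\Gamma$ is used only to select $\Pi$. Without knowing it, one can take $\Pi=T^{1/3}$. Then (6) and Lemma 5 give $\tilde O(T^{4/5}+T^{1/3}\Gamma)$ on every body. This is polynomially smaller than the bound of [1] throughout the range where that bound is sublinear.

The proofs use seven further lemmas. Lemmas 2–4 concern one round of one copy of the learner. In them we condition on the past, on $g=g^t$ and on $u=u_t$. Sums over $w$ run over all non-root nodes unless a range is given. Write
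$$\delta_w=\langle\nabla g(\bar x),z_w\rangle,\qquad W=\sum_{\text{level }0}P_w\|z_w\|^2,\qquad J=\langle\nabla g(\bar x),\bar x-u\rangle-\frac\mu2\|\bar x-u\|^2 .$$
On each level, $\sum P_wx_w=\bar x$ and $\sum P_wz_w=0$.

**Lemma 2** *Let $\alpha=1$ in case (C) and $\alpha=2+1/\mu$ in case (P). Then*
$$\mathbb Eg(X)-g(u)\le\alpha\,(J+2\lambda W+\varepsilon).$$

**Proof** We first show that $g(\bar x)-g(u)\le\alpha J$. In case (C) this is strong convexity. In case (P), let $A=\langle\nabla g(\bar x),\bar x-u\rangle$. Optimality of $u$ gives $\langle\nabla g(u),\bar x-u\rangle\ge0$, so $A\ge\mu\|\bar x-u\|^2$ and $J\ge A/2$. By smoothness,
$$g(\bar x)-g(u)\le A+\tfrac12\|\bar x-u\|^2\le\Big(1+\frac1{2\mu}\Big)A\le\alpha J .$$

Given that level $0$ is drawn, $X$ has mean $\bar x$ and $\mathbb E\|X-\bar x\|^2=\lambda^2W/2$. At a level $k\ge1$, the midpoints $(x_w+x_{w^-})/2$ average to $\bar x$. By (3), each lies within $\|z_{w_0}\|+\Delta$ of $\bar x$. Given that this level is drawn, (1) therefore yields
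$$\|\mathbb EX-\bar x\|\le\varepsilon,\qquad \mathbb E\|X-\bar x\|^2\le3(W+2\varepsilon).$$
The levels $k\ge1$ have total probability $\lambda$. Averaging over levels,
$$\mathbb Eg(X)-g(\bar x)\le\|\mathbb EX-\bar x\|+\tfrac12\mathbb E\|X-\bar x\|^2\le2\lambda W+\varepsilon .$$
Add the two bounds and use $\alpha\ge1$. ∎

**Lemma 3** *For a node $w$ of level $k$,*
$$\delta_w+s_w-2\beta_w\le\mathbb E\ell_w\le\delta_w+s_w,\qquad \eta_k\mathbb E\ell_w^2\le9\beta_w+3\eta_ks_w^2. \tag{9}$$
*Moreover,*
$$\sum_wP_w\beta_w\le3\sqrt d\,\lambda W+C\varepsilon\ln^2T. \tag{10}$$

**Proof** Every node $v$ satisfies
$$|\mathbb E[h_vg(X_v)]-\delta_v|\le b_v .$$
At level $0$ this is Taylor's inequality. At level $k\ge1$, the probe estimates $g(x_v)-g(x_{v^-})$ with bias at most $\varepsilon$. The segment $[x_v,x_{v^-}]$ has length at most $2^{-k}\Delta$ and lies within $\|z_{v_0}\|+\Delta$ of $\bar x$, which accounts for the rest of $b_v$.

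Let $I$ be the group of $w$. Since $P_w>0$, the vector $z_w$ lies in the range of $M_I$. Hence $\sum_vP_vK(w,v)\delta_v=\delta_w$, and
$$|\mathbb E\hat\delta_w-\delta_w|+\eta_k\mathbb E\hat\delta_w^2\le\beta_w .$$
Clipping changes a number $y$ by at most $\eta_ky^2$, so the clipped estimate has bias at most $\beta_w$. Its bias is also at most $2/\eta_k$, because $|\delta_w|\le\|z_w\|\le1/\eta_k$. This proves the first part of (9). For the second part, bound the square of (4) by three times the sum of the squares of its terms.

For each group, $\sum_{w,v\in I}P_wP_vK(w,v)^2=\operatorname{rank}M_I\le d$. The quantity $\eta_k\mathbb Eh_v^2/\pi_k$ is at most $8\varepsilon/\lambda^2$ at level $0$. At level $k\ge1$, by (1) and (3), it is at most
$$\eta_k\cdot\varepsilon\Pi2^{-k}\Delta\cdot H/\lambda=\varepsilon H/\lambda .$$
There are $O(\ln T)$ groups, so the variance terms contribute at most $C\varepsilon\ln^2T$ to (10).

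For the bias terms, the Cauchy–Schwarz inequality gives
$$\sum_{w,v\in I}P_wP_v|K(w,v)|\,b_v\le\sqrt d\,\Big(\sum_{w\in I}P_w\sum_{v\in I}P_vb_v^2\Big)^{1/2}.$$
Within a group of level $0$, we have $b_v\le\lambda(\varepsilon+2\|z_w\|^2)$ for all $w,v$. These groups therefore contribute at most $\sqrt d\,\lambda(\varepsilon+2W)$ in total. Level $k\ge1$ contributes at most $\sqrt d\,\big(\varepsilon+2^{-k}\Delta(\sqrt W+\Delta)\big)$. Sum over $k$, and use $\Delta^2\le\varepsilon$ and $\Delta\sqrt W\le\lambda W+\varepsilon/(4\lambda)$. ∎

For a leaf $\mathbf w=(a_0,\dots,a_H)$ with initial segments $w_0,\dots,w_H$, define the potential
$$\Phi(q,\mathbf w)=\sum_{k=0}^H\frac1{\theta_k}\ln\frac1{q_{w_k}}\ \ge0 .$$

**Lemma 4** *If $\|a_k-u\|\le r_k$ for all $k$, then*
$$J+2\lambda W\le\Phi(q,\mathbf w)-\mathbb E\Phi(q',\mathbf w)+C\varepsilon\ln^2T .$$

**Proof** By (5), the terms $V$ telescope along the path:
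$$\Phi(q',\mathbf w)-\Phi(q,\mathbf w)=\sum_k\ell_{w_k}-V_{\rm root}. \tag{11}$$
We have $\sum_kz_{w_k}=a_H-\bar x$, $r_H\le\varepsilon$, and $\|z_{w_0}\|\le\|\bar x-u\|+\Delta$. So (9) gives
$$\mathbb E\sum_k\ell_{w_k}\le\langle\nabla g(\bar x),a_H-\bar x\rangle+\frac\mu4\|z_{w_0}\|^2\le-J+2\varepsilon. \tag{12}$$

The soft minimum in (5) is concave and nondecreasing in its arguments, and nonincreasing in $\theta_k$. Thus $V_{\rm root}$ is concave in $\ell$. Write $\ell$ as the average of the $H+1$ vectors $(H+1)\ell^{(k)}$, where $\ell^{(k)}$ retains only the entries of level $k$.

For the $k$th vector, replacing $\theta_0,\dots,\theta_k$ by $\theta_k$ can only decrease $V_{\rm root}$. After this replacement the nested soft minima merge into one. Therefore
$$V_{\rm root}\ge-\sum_k\frac1{\eta_k}\ln\sum_{\text{level }k}P_we^{-\eta_k\ell_w}\ge\sum_k\sum_{\text{level }k}P_w\big(\ell_w-2\eta_k\ell_w^2\big).$$
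The last step uses $\eta_k\ell_w\ge-3$ and the inequality $e^{-y}\le1-y+2y^2$ for $y\ge-3$.

Since $\sum_wP_w\delta_w=0$, Lemma 3 gives
$$\mathbb EV_{\rm root}\ge\frac\mu4W-20\sum_wP_w\beta_w-C\varepsilon\ge\Big(\frac\mu4-60\sqrt d\,\lambda\Big)W-C\varepsilon\ln^2T .$$
The coefficient of $W$ is at least $2\lambda$. Combine this with (11) and (12). ∎

The next lemma constructs explicit probes.

**Lemma 5** *If $\Lambda$ is $p$-smooth, then $\omega(\Pi)\le C\Pi^{-(4-p)/(7-2p)}$. In particular, $\omega(\Pi)\le C\Pi^{-3/5}$ for every convex body. If $\Lambda$ is a polytope, then $\omega(\Pi)\le C\Pi^{-2/3}$.*

**Proof** Fix $u,v$ with $0<\rho\le\Pi^{-1/3}$. The *endpoint probe* equals $(u,2)$ or $(v,-2)$ with equal probabilities. Its cost is $\rho^2/4+4/(\Pi\rho)$. When $\rho$ is small, we instead query a longer parallel chord with small probability.

*The $p$-smooth case.* Translate $\Lambda$ and rescale $N$ so that $N(0)=-1$. Enlarge $L\ge1$ so that $\|\nu(x)\|\le L$ and $N((1+t)x)\le N(x)+Lt$ for $x\in\Lambda$ and $0\le t\le1$. Put
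$$s=\Pi^{-1/(7-2p)},\qquad E=s^{4-p}.$$
Then $\rho^2\le\Pi^{-2/3}\le E$. Since $\omega\le2$, we may assume $s\le1/(4L)$. If $\rho\ge s^{3-p}$, the endpoint probe costs at most $5E$.

Suppose $\rho<s^{3-p}$. Let $e=(u-v)/\rho$ and $a=|\langle\nu(m),e\rangle|$. Since $N(u),N(v)\le0$, convexity gives $a\rho/2\le-N(m)$. Set
$$t=as+Ls^p\le\tfrac12,\qquad q=\frac{\rho s^{1-p}}{4L}\le\tfrac14,\qquad t'=\frac{qas}{1-q}\le\frac{a\rho}{2L}\le\frac\rho2,$$
$$x^\pm=(1-t)(m\pm se),\qquad x^0=(1+t')m .$$
By (8), $N(m\pm se)\le t$, so $N(x^\pm)\le(1-t)t-t\le0$. Also $N(x^0)\le N(m)+a\rho/2\le0$. All three points are thus feasible.

Take $\big(x^\pm,\ \pm\rho/(qs(1-t))\big)$ with probability $q/2$ each, and $(x^0,0)$ otherwise. The four terms of (1) are bounded as follows.

- The displacement is $qLs^p\|m\|\le C\rho s\le CE$.
- The spread is at most $C(qs^2+\rho^2)\le CE$.
- By the mean value theorem, both $\mathbb E[h\phi(X)]$ and $\phi(u)-\phi(v)$ have the form $\rho\langle\nabla\phi(y),e\rangle$ with $\|y-m\|\le Cs$. The bias is therefore at most $C\rho s\le CE$.
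- The variance term is at most $4\rho/(\Pi qs^2)=16LE$.

*The polytope case.* Let $s=\Pi^{-1/3}$. Hoffman's bound [17] says that the distance to the nonempty solution set of a linear system is at most a constant times the residual, with the constant depending only on the matrix. Hence $u$ and $v$ are the means of two distributions on the vertices whose total variation distance $\vartheta$ satisfies $0<\vartheta\le C\rho$. If $\vartheta\ge s$, the endpoint probe costs at most $Cs^2$.

Otherwise, separate the common part of the two distributions to write
$$u=(1-\vartheta)y+\vartheta u',\qquad v=(1-\vartheta)y+\vartheta v',\qquad y,u',v'\in\Lambda .$$
Put $q=\vartheta/s$, $x^+=(1-s)y+su'$ and $x^-=(1-s)y+sv'$. Take $(x^\pm,\pm2)$ with probability $q/2$ each, and $(y,0)$ otherwise.

Then $\mathbb EX=m$, $\|X-m\|\le2\kappa s$, and $q(x^+-x^-)=u-v$. The spread is at most $Cs^2$, the bias is at most $C\rho s\le Cs^2$, and the variance term is $4q/(\Pi\rho)\le Cs^2$. ∎

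We turn to the lower bounds. The first step is a dual description of the cost of a comparison.

**Lemma 6** *$D_\Pi(u,v)$ is the largest number $D$ for which there exist $\phi\in\mathcal S$ and $\|\gamma\|\le1$ with*
$$\phi(u)-\phi(v)+\langle\gamma,x-m\rangle+\|x-m\|^2\ge D+\frac{\Pi\rho}4\phi(x)^2\qquad\text{for all }x\in\Lambda. \tag{13}$$

**Proof** The cost (1) is the maximum over $(\gamma,\phi)$ of
$$\phi(u)-\phi(v)+\mathbb E\Big[\langle\gamma,X-m\rangle+\|X-m\|^2-h\phi(X)+\frac{h^2}{\Pi\rho}\Big].$$
This expression is affine in the law of the probe. It is affine and continuous in $(\gamma,\phi)$, which ranges over a compact convex set. Fan's minimax theorem [18] therefore allows us to exchange the infimum and the maximum. The inner infimum may be taken over point masses $(x,h)$. Minimizing over $h$ produces the term $-\Pi\rho\,\phi(x)^2/4$. ∎

**Lemma 7** *Let $u_{\pm1}\in\Lambda$ satisfy $\|u_1-u_{-1}\|\le\rho$. For $\sigma=\pm1$ and $\zeta\in[-1,1]$, let $f_{\sigma,\zeta}\in\mathcal S$ depend continuously on $\zeta$, with $|f_{\sigma,\zeta}|\le1/2$. Suppose that all pairs $(f_{\sigma,\zeta},u_\sigma)$ belong to a given case, (P) or (C). Suppose also that, for some $a,b,e\ge0$ and all $x,\zeta$,*
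$$\sum_\sigma\frac{1+\sigma\zeta}2\big(f_{\sigma,\zeta}(x)-f_{\sigma,\zeta}(u_\sigma)\big)\ge(1-\zeta^2)\Big(a+b\big(f_{1,\zeta}(x)-f_{-1,\zeta}(x)\big)^2\Big)-e. \tag{14}$$
*Then the minimax regret in that case is at least $\frac14\min\{aT,\ b(1+\Gamma/\rho)\}-eT$. If the functions do not depend on $\zeta$, an oblivious environment suffices.*

**Proof** Give agent 1 the entire cost, and let the other agents observe zero. Divide the rounds into $B=\min\{T,1+\lfloor\Gamma/\rho\rfloor\}$ blocks, each of length at least $T/(2B)$. In each block, draw an independent uniform sign $\sigma$ and use the benchmark $u_\sigma$. The path length is at most $\Gamma$.

Let $\zeta_t$ be the conditional mean of $\sigma$ given the algorithm's randomness and all observations before round $t$. By Bayes' rule, it is a function of the earlier actions and observations in the block. Use the cost $f_{\sigma,\zeta_t}$, with observations $Y_t\in\{-1,1\}$ of the required mean. Put
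$$v_t=1-\zeta_t^2,\qquad d_t=(f_{1,\zeta_t}-f_{-1,\zeta_t})(x_1(t)).$$

Conditionally, $\operatorname{Cov}(\sigma,Y_t)=v_td_t/2$ and $\operatorname{Var}Y_t\ge3/4$. Since $Y_t$ is binary, the posterior mean is affine in $Y_t$. Its increment therefore has conditional variance $\operatorname{Cov}(\sigma,Y_t)^2/\operatorname{Var}Y_t$. So, within a block,
$$0\le\mathbb Ev_t-\mathbb Ev_{t+1}\le\tfrac13\mathbb E[v_td_t^2].$$

A block starts with $v_t=1$. Either $\mathbb Ev_t\ge1/2$ throughout the block, or $\sum_t\mathbb E[v_td_t^2]\ge3/2$. In both cases
$$\sum_{t\in\text{block}}\mathbb E\big[v_t(a+bd_t^2)\big]\ge\min\{aT/(4B),\,b\}.$$
The first round alone contributes at least $a$, which settles the case $B=T$. Otherwise $B\ge(1+\Gamma/\rho)/2$. Sum over the blocks and apply (14). ∎

**Lemma 8** *Consider (a) any body, with $p=2$; (b) the $\ell_p$ ball, with $1<p<2$ and $d\ge2$; or (c) the cone of Theorem 2, with $p=1$. For $\mu\le\mu_\Lambda$ and $0<s\le1$,*
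$$\mathcal R_P,\ \mathcal R_C\ \ge\ c\min\big\{Ts^{4-p},\ s^{p-4}+\Gamma s^{2p-7}\big\}. \tag{15}$$
*The bound holds for oblivious $C^\infty$ strongly convex costs with their minimizers as benchmarks.*

**Proof** By changing $c$, we may assume that $s$ is small. In each case we shall choose a point $x_0\in\Lambda$, a unit vector $e$, and an affine function $l$ with $l\ge0$ on $\Lambda$, $l(x_0)=0$ and $\|\nabla l\|\le2$. Write
$$Q(x)=l(x)+\|x-x_0\|^2,\qquad \xi(x)=\langle e,x-x_0\rangle .$$
The choices will have two properties, with $L\ge1$ independent of $s$.

(i) $Q(x)\ge s^{p-2}\xi(x)^2/L$ whenever $x\in\Lambda$ and $\|x-x_0\|\le s$.

(ii) For each $|t|\le s$, some $x\in\Lambda$ has $\xi(x)=t$ and $Q(x)\le Ls^{p-2}t^2$.

Let $\chi$ be a $C^\infty$ radial function with values in $[0,1]$, equal to one on the ball of radius $1/2$ and to zero outside the unit ball. Define
$$\phi(x)=c_1s\,\xi(x)\,\chi\big((x-x_0)/s\big),\qquad F_\sigma=Q-\sigma\phi,\qquad E=s^{4-p}\le s^2 .$$
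Choose $0<c_1\le1/(4\sqrt L)$, independently of $s$, so that $\|\nabla^2\phi\|\le1$. Then $F_\sigma$ is $1$-strongly convex. Let $u_\sigma$ be its minimizer on $\Lambda$. By (i),
$$\phi^2\le EQ/16\quad\text{on }\Lambda. \tag{16}$$

Apply (ii) with $t=\sigma c_1s^{3-p}/(2L)$. The resulting point has $Q\le c_1^2E/(4L)\le s^2/4$, so the cutoff equals one there. Hence $F_\sigma(u_\sigma)\le-c_1^2E/(4L)$, and
$$\sum_\sigma\big(F_\sigma(x)-F_\sigma(u_\sigma)\big)\ge2Q(x)+cE\ge c\big(E+\phi(x)^2/E\big). \tag{17}$$
Also $Q(u_\sigma)\le|\phi(u_\sigma)|$, so (16) gives $Q(u_\sigma)\le E/16$. Together with (i), this yields
$$\|u_\sigma-x_0\|\le s/4,\qquad l(u_\sigma)\le E,\qquad |\xi(u_\sigma)|\le Cs^{3-p}. \tag{18}$$

We now make the choices, and verify in each case that
$$\|u_\sigma-x_0\|\le Cs^{3-p}. \tag{19}$$

*(a)* Take a fixed interior point $x_0$, any $e$, and $l=0$. Properties (i) and (ii) hold with $L=1$, and (19) follows from (18).

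*(b)* Let $\psi(t)=(1-|t|^p)^{1/p}$, so that $x_2\le\psi(x_1)$ on $\Lambda$. Take
$$x_0=(2s,\psi(2s),0,\dots,0),\qquad e=e_1,\qquad l(x)=\psi(2s)+\psi'(2s)(x_1-2s)-x_2 .$$
On $[s,3s]$ we have $|\psi'|\le1$, and $-\psi''(t)=(p-1)t^{p-2}(1-t^p)^{1/p-2}$ lies between two constant multiples of $s^{p-2}$. Taylor's formula gives (i). It also gives (ii), at the point $(2s+t,\psi(2s+t),0,\dots,0)$.

By uniqueness and reflection symmetry, coordinates $3,\dots,d$ of $u_\sigma$ vanish. Since $|x_2-\psi(2s)|\le l(x)+|\xi(x)|$, (19) follows from (18).

*(c)* Take $x_0=se_1$, $e=e_3$ and $l(x)=x_2$. When $x_1\le2s$ we have $x_3^2\le4sx_2$, which gives (i). The point $(s,t^2/(2s),t,0,\dots,0)$ gives (ii).

Write $y=u_\sigma$. By symmetry, its coordinates beyond the third vanish. By (18), the multiples $ty$ are feasible for $t$ near $1$, and the cutoff equals one near $y$. Differentiating $F_\sigma(ty)$ at $t=1$ gives
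$$y_2+2y_1(y_1-s)+2y_2^2+2y_3^2-\sigma c_1sy_3=0 .$$
By (18), $y_1\ge3s/4$, $0\le y_2\le s^3$ and $|y_3|\le Cs^2$. Hence $|y_1-s|\le Cs^2$, which proves (19).

Finally, take $f_{\sigma,\zeta}=c_0F_\sigma$, where $c_0>0$ depends only on $\Lambda$ and is small enough that these functions lie in $\mathcal S$ and are bounded by $1/2$. For $\mu\le c_0$ they belong to both cases. The terms on the left of (17) are nonnegative, and $(1+\sigma\zeta)/2\ge(1-\zeta^2)/4$. Thus (14) holds with $a=cE$, $b=c/E$ and no error term. Apply Lemma 7 with $\rho=Cs^{3-p}$. ∎

**Proof of Theorem 1** *(a)* Consider one copy of the learner. Its subsequence of benchmarks has path length at most $\Gamma$.

For the analysis, maintain a point $a_k\in\mathcal N_k$ at each level. Initially, and whenever $\|a_k-u_t\|>r_k$, set $a_k$ to a net point within $r_k/2$ of $u_t$. Then $a_k$ changes at most $2\Gamma/r_k$ times. Since $\|a_k-a_{k-1}\|\le3r_k$, the sequence $\mathbf w=(a_0,\dots,a_H)$ is always a leaf. By Lemmas 2 and 4, the expected regret of a round is at most
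$$\alpha\,\mathbb E\big[\Phi(q,\mathbf w)-\Phi(q',\mathbf w)\big]+C\varepsilon\ln^2T .$$

All stored weights satisfy $\ln(1/q_w)\le C\ln T$, and $\Phi\ge0$. The potential differences therefore telescope, up to three contributions.

- The initial potential is at most $C\varepsilon^{-1}\ln^2T$.
- Uniform mixing raises the potential by at most $(2/T)\sum_k\theta_k^{-1}$ per round, hence by at most $C\varepsilon^{-1}\ln T$ in total.
- A change of $a_j$ affects only the terms $k\ge j$, so it raises the potential by at most $C\eta_j^{-1}\ln^2T$. Since $1/(r_j\eta_j)=12\Pi$ for every $j$, all changes together cost at most $C\Pi\Gamma\ln^3T$.

Use $\varepsilon^{-1}\le\sqrt T$ and sum over the $\tau$ copies to obtain (6).

It remains to optimize over $\Pi$. By Lemma 5, $T\omega(T)\le C\sqrt T$. Restricting the infimum in (2) to $\Pi\le T$ therefore changes $\Psi$ by at most a constant factor.

*(b)* Fix $\Pi\ge1$ and $u,v$ with $0<\rho\le\Pi^{-1/3}$. Take $\gamma,\phi$ from Lemma 6 with $D=D_\Pi(u,v)$, and write $A=\phi(u)-\phi(v)$. Put $u_1=u$, $u_{-1}=v$ and
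$$f_{\sigma,\zeta}(x)=c_0\Big[(1-\zeta^2)\langle\gamma,x-m\rangle+5\|x-m\|^2-4(\sigma-\zeta)\phi(x)\Big].$$
The factor $\sigma-\zeta$ has posterior mean zero, so the learner cannot profit from what it has learned about $\sigma$. These functions are $2c_0$-strongly convex. For a small $c_0$ depending only on $\kappa$, they lie in $\mathcal S$ and are bounded by $1/2$. We take $\mu_\Lambda$ below both $2c_0$ and the threshold from Lemma 8.

The left side of (14), divided by $c_0$, equals
$$(1-\zeta^2)\Big[\langle\gamma,x-m\rangle+2A-\frac\zeta2\langle\gamma,u-v\rangle\Big]+5\|x-m\|^2-\frac54\rho^2 .$$
Evaluating (13) at $u$ and $v$ gives $\frac12|\langle\gamma,u-v\rangle|\le A+\rho^2/4$. Applying (13) once more, the display is at least
$$(1-\zeta^2)\Big[D+\frac{\Pi\rho}4\phi(x)^2\Big]-\frac32\rho^2 .$$
Also $f_{1,\zeta}-f_{-1,\zeta}=-8c_0\phi$. Lemma 7 and a supremum over $u,v$ now give
$$\mathcal R_C\ge c\min\{T\omega_0(\Pi),\Pi\Gamma\}-CT\Pi^{-2/3}.$$

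Let $Z=\min\{T\omega(\Pi),\Pi\Gamma\}$ and $Z_0=T\Pi^{-2/3}$. The last inequality implies $\mathcal R_C\ge cZ-CZ_0$. Lemma 8(a) with $s=\Pi^{-1/3}$ gives $\mathcal R_C\ge c\min\{Z_0,Z\}$. Use the first bound when $Z_0$ is a sufficiently small fraction of $Z$, and the second otherwise. We obtain
$$\mathcal R_C\ge c\min\{T\omega(\Pi),\Pi\Gamma\}\qquad\text{for all }\Pi\ge1. \tag{20}$$

If $\Gamma=0$, the infimum in (2) is zero by Lemma 5. If $\Gamma>0$, let $\Pi_*$ be the least number in $\{1,2,4,\dots\}$ with $T\omega(\Pi_*)\le\Pi_*\Gamma$. The infimum is then at most $2\Pi_*\Gamma$. When $\Pi_*>1$, (20) at $\Pi_*/2$ gives $\mathcal R_C\ge c\Pi_*\Gamma$. When $\Pi_*=1$, the same follows from (20) at $1$, because $T\omega(1)\ge T\ge\Gamma$.

Lastly, Lemma 8(a) with $s=T^{-1/4}$ gives $\mathcal R_C\ge c\sqrt T$. Hence $\mathcal R_C\ge c\Psi$. ∎

**Proof of Theorem 2** For $r>0$ and $a=r/(1+r)$, balancing the two terms shows that
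$$T^{1-a}\Gamma^a\le\inf_{\Pi\ge1}\{T\Pi^{-r}+\Pi\Gamma\}\le2T^{1-a}\Gamma^a. \tag{21}$$
The upper bounds follow from Theorem 1(a) and Lemma 5, since $r=(4-p)/(7-2p)$ corresponds to $a=(4-p)/(11-3p)$. For the lower bounds, Lemma 8(a) with $s=T^{-1/4}$ gives the term $\sqrt T$. If $\Gamma>0$, (15) with $s=(\Gamma/T)^{1/(11-3p)}$ gives the other term. ∎

**Proof of Theorem 3** The set $\mathcal S$ is infinite-dimensional, so we first replace (13) by a condition on boundedly many points. A *Whitney field* on a finite set consists of values $\alpha_x\in[-1,1]$ and vectors $\|\xi_x\|\le1$ such that, for all $x,y$ in the set,
$$|\alpha_y-\alpha_x-\langle\xi_x,y-x\rangle|\le\|y-x\|^2,\qquad \|\xi_x-\xi_y\|\le\|x-y\| .$$
We use the following case of Fefferman's finiteness theorem [19].

> There are $k$ and $A\ge1$, depending only on $d$, with this property. Let $Z\subset\mathbb R^d$ be finite, $f:Z\to\mathbb R$ and $\varsigma:Z\to[0,\infty)$. Suppose every subset of at most $k$ points carries a Whitney field with $|\alpha_x-f(x)|\le\varsigma(x)$. Then there is $F\in C^{1,1}(\mathbb R^d)$ with $|F-f|\le A\varsigma$ on $Z$, such that $|F|$, $\|\nabla F\|$ and the Lipschitz constant of $\nabla F$ are at most $A$.

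Call $D\ge0$ *admissible for $\Pi$* if there are $u,v\in\Lambda$ with $0<\rho\le\Pi^{-1/3}$, a vector $\|\gamma\|\le1$, and numbers $\alpha,\alpha'$ with the following property. For all $x_1,\dots,x_k\in\Lambda$, some Whitney field on $\{u,v,x_1,\dots,x_k\}$ has $\alpha_u=\alpha$, $\alpha_v=\alpha'$ and
$$\alpha-\alpha'+\langle\gamma,x_j-m\rangle+\|x_j-m\|^2\ge D+\frac{\Pi\rho}4\alpha_{x_j}^2\qquad(1\le j\le k).$$
Let $\omega_1(\Pi)$ be the supremum of the admissible $D$. Taking $x_1=m$ shows that it is at most $2$. Admissibility is a first-order statement about finitely many real variables. By the Tarski–Seidenberg theorem [20], $\omega_1$ is semialgebraic. Lemma 6 gives $\omega_0\le\omega_1$.

Conversely, let $D$ be admissible. Define a continuous function $\varsigma\ge0$ on $\Lambda$ by
$$\frac{\Pi\rho}4\varsigma(x)^2=\alpha-\alpha'+\langle\gamma,x-m\rangle+\|x-m\|^2-D .$$
Apply Fefferman's theorem to increasing finite sets that contain $u,v$ and have dense union in $\Lambda$. Prescribe the values $\alpha,\alpha'$ at $u,v$ with tolerance zero, and the value zero elsewhere with tolerance $\varsigma$.

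By compactness of $\mathcal S$, a subsequence of the functions $F/A$ converges on $\Lambda$ to some $\phi\in\mathcal S$. It satisfies $|\phi|\le\varsigma$ and $\phi(u)-\phi(v)=(\alpha-\alpha')/A$. Dividing the last display by $A$ shows that (13) holds with $\gamma/A$, $D/A$ and $\Pi/A$. Thus, for $\Pi\ge A$,
$$\omega(\Pi)\le\omega_1(\Pi)+\Pi^{-2/3}\le A\,\omega(\Pi/A).$$

A positive semialgebraic function of one variable is asymptotic at infinity to a constant times a rational power [20]. Hence $c\Pi^{-r}\le\omega(\Pi)\le C\Pi^{-r}$ for some rational $r$ and all large $\Pi$. This extends to all $\Pi\ge1$, since $\Pi^{-2/3}\le\omega\le2$. The same inequality and Lemma 5 give $3/5\le r\le2/3$. By Theorem 1(b) and (21), $\mathcal R_C$ has the rational exponent $r/(1+r)\in[3/8,2/5]$.

For the last assertion, the cube and the cone of Theorem 2 give the two endpoints. Any other rational $a$ in the interval is the exponent of the $\ell_p$ ball with $p=(11a-4)/(3a-1)\in(1,2)$. This $p$ is rational, so that ball is semialgebraic. ∎

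## 4 An Example

We illustrate the results by a calculation. For $d=3$, the cone of Theorem 2 is the set of positive semidefinite matrices
$$\begin{pmatrix}x_1&x_3/\sqrt2\\ x_3/\sqrt2&x_2\end{pmatrix}$$
with trace at most one. At distance $s$ from the apex, its boundary has curvature of order $1/s$.

The two costs in Lemma 8(c) have minimizers only $O(s^2)$ apart, and confusing them loses order $s^3$ per round. A feasible query that separates the costs more strongly must climb the curved boundary. Identifying the cost therefore incurs regret of order $s^{-3}$. The environment redraws the sign about every $s^{-6}$ rounds, which gives $\Gamma/T\asymp s^8$ and regret $Ts^3\asymp T^{5/8}\Gamma^{3/8}$.

For $\Gamma=\sqrt T$ and small $\mu$, Theorem 2 gives these minimax orders in both cases (P) and (C), up to logarithms.

| Body in $\mathbb R^3$ | $\ell_1$ ball | $\ell_{3/2}$ ball | $\ell_2$ ball | cone |
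|---|---|---|---|---|
| Regret | $T^{4/5}$ | $T^{21/26}$ | $T^{4/5}$ | $T^{13/16}$ |

The $\ell_{3/2}$ ball is thus strictly harder than both the $\ell_1$ ball and the $\ell_2$ ball. At this value of $\Gamma$, the convex bound of [7] is $\tilde O(T^{5/6})$, and the bound of [1] exceeds $T$.

## 5 Conclusions

For smooth strongly convex costs, arbitrary benchmarks and adaptive environments, the cost of comparing two nearby feasible points determines the minimax single-point dynamic regret on every convex body, up to logarithms. The same algorithm handles strongly pseudoconvex sums. For that problem it is optimal, up to logarithms, in the worst case over bodies and on each family in Theorem 2. All optimality statements assume $\mu\le\mu_\Lambda$.

We have not proved that $\Psi$ is a lower bound on every body when the benchmarks must be exact minimizers or the environment is oblivious. The optimal tuning uses $\Gamma$, and the dependence on $d$, $n$ and $G$ has not been optimized. The tree has $T^{O(d)}$ nodes, so attaining these rates efficiently in high dimension also remains open.
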